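\documentclass[final]{siamltex}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}_\mu}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Midpoint Proof of the Complexity Bound for the Accelerated Linearized Bregman Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Huang, Ma and Goldfarb that the accelerated linearized Bregman (ALB) method reaches accuracy $\epsilon$ in $O(1/\sqrt{\epsilon})$ iterations. The equivalence of ALB with a dual gradient scheme follows from the invariance of one affine set. The rate follows from one difference of squares, once the Lagrangian is evaluated at the midpoint of each dual step. The same calculation bounds the error in the Lagrangian from both sides, where the original argument bounds it from one. The proof also applies when convex constraints are added.
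\end{abstract}

\section{Introduction}
The subject of this paper is the linearly constrained problem
\begin{equation}\label{prob}
\min_{x\in\br^n} J(x) \quad \mbox{s.t.} \quad Ax=b,
\end{equation}
with $J:\br^n\to\br$ convex, $A\in\br^{m\times n}$ and $b\in\br^m$. The choice $J(x)=\|x\|_1$ gives basis pursuit, and the nuclear norm gives the usual relaxation of matrix completion. Yin, Osher, Goldfarb and Darbon \cite{YOGD} introduced the linearized Bregman (LB) method for the first of these problems. Its limit \cite{COS,CCS} is the solution of
\begin{equation}\label{reg}
\min_{x\in\br^n} J(x)+\frac{1}{2\mu}\|x\|^2 \quad \mbox{s.t.} \quad Ax=b,
\end{equation}
where $\mu>0$ is a parameter. Yin \cite{Yin} identified the method with gradient descent on $G_\mu$, the negative of the dual function of \eqref{reg}.

Huang, Ma and Goldfarb \cite{HMG} obtained the accelerated linearized Bregman (ALB) method by adding Nesterov's extrapolation \cite{Nesterov}. Let $L$ be the Lipschitz constant of $\nabla G_\mu$. Their main result \cite[Theorem 3.4]{HMG} says that, for a step length $\tau\le 1/L$, the multipliers $y^k$ of ALB satisfy
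\begin{equation}\label{HMG-bound}
G_\mu(y^k)-G_\mu(y^*)\le\frac{2\|y^0-y^*\|^2}{\tau k^2},
\end{equation}
and that the Lagrangian is $\epsilon$-optimal after $O(1/\sqrt\epsilon)$ iterations. The proof has two parts. An induction that tracks two consecutive iterates identifies ALB with Nesterov's method for $G_\mu$. Then \eqref{HMG-bound} is derived by the technique of Tseng \cite{Tseng}.

The second part has been reproved many times, and the shortest proofs that we know are of two kinds. Those of the first kind begin with a three-point inequality, which compares one gradient step with an arbitrary reference point. This inequality is then applied at two points \cite{BT} (see also \cite[\S5.3]{Chewi}), at a convex combination of them \cite{Tseng}, or to a rescaled objective \cite[\S4.5]{Survey}. Those of the second kind, such as Liu's concise version \cite{Liu} of the proof in \cite{Nesterov}, expand a squared distance, split and estimate the cross term, and cancel the remaining squared gradient against the descent inequality.

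Our proof uses, in both parts, the fact that affine maps preserve affine combinations. For the first part, we observe that an LB step preserves a certain affine set, which extrapolation cannot leave. For the second, we use the linearity of the Lagrangian in the multiplier. The decrease of the squared distance is then \emph{exactly} a combination of three values of the Lagrangian, one of them at the midpoint of the dual step. Each of the three is compared directly with a value of $G_\mu$. There is no three-point inequality and no rescaled objective, and there is no quadratic remainder to cancel. The same identity also controls the absolute error in the Lagrangian, which \eqref{HMG-bound} alone does not.

The saving is large in the first part and more modest in the second. The auxiliary sequence and the weights are Nesterov's, and the inequalities that we add up are equivalent to his. If simplicity is measured only by the number of inequalities in a certificate, as it can be in the framework of \cite{Simple}, we do not improve on known proofs. What we remove is the intermediate lemma and the algebra used to combine those inequalities.

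Section \ref{sec:LB} proves two lemmas about a single LB step, and Section \ref{sec:ALB} deduces the theorem from them. These two sections contain the whole proof. Section \ref{sec:X} treats convex constraints, Section \ref{sec:example} gives an example in which the Lagrangian overshoots its optimal value, and Section \ref{sec:end} concludes.

\section{The Linearized Bregman Step}\label{sec:LB}
The Lagrangian of \eqref{reg} and the function $G_\mu$ are
\begin{equation}\label{defs}
\Lag(x,y):=J(x)+\frac1{2\mu}\|x\|^2-\langle y,Ax-b\rangle,
\qquad G_\mu(y):=-\min_w\Lag(w,y).
\end{equation}
Thus for each $x$, the function $-\Lag(x,\cdot)$ is affine, has gradient $Ax-b$, and lies below $G_\mu$. A pair $(x^*,y^*)$ is primal-dual optimal if $Ax^*=b$ and $x^*$ minimizes $\Lag(\cdot,y^*)$. In that case $\Lag(x^*,\cdot)$ is constant, so
\begin{equation}\label{opt}
G_\mu(y)\ge-\Lag(x^*,y^*)=G_\mu(y^*)\quad\mbox{for all } y.
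\end{equation}
As in \cite{HMG}, $L>0$ denotes a Lipschitz constant of $\nabla G_\mu$. One exists because the objective of \eqref{reg} is strongly convex \cite[Proposition 12.60]{RW}.

For any vector $p$, write $D_J^p(w,x):=J(w)-J(x)-\langle p,w-x\rangle$. One LB step of length $\tau>0$ takes $(x,p,y)$ to $(x^+,p^+,y^+)$, where
\begin{equation}\label{step}
\left\{\begin{array}{lll}
x^+&:=&\arg\min_w\; D_J^p(w,x)+\tau\langle A^\top(Ax-b),w\rangle+\frac1{2\mu}\|w-x\|^2,\\[3pt]
p^+&:=&p-\tau A^\top(Ax-b)-\frac1\mu(x^+-x),\\[3pt]
y^+&:=&y-\tau(Ax^+-b).
\end{array}\right.
\end{equation}
The first two lines are the method itself, and the third only records a multiplier. The relation that links the three variables is known from \cite{Yin,HMG}. We regard it as defining an affine set,
\[
S:=\Big\{(x,p,y):\ p+\frac1\mu x-\tau A^\top(Ax-b)=A^\top y\Big\}.
\]

\begin{lemma}\label{lem:S}
If $(x,p,y)\in S$, then $x^+$ minimizes $\Lag(\cdot,y)$ and $(x^+,p^+,y^+)\in S$.
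\end{lemma}
\begin{proof}
By the equation of $S$, the objective in \eqref{step} equals $J(w)+\frac1{2\mu}\|w\|^2-\langle A^\top y,w\rangle$ up to a constant, and so does $\Lag(w,y)$. By the same equation, the second line of \eqref{step} reads $p^++\frac1\mu x^+=A^\top y$. Now subtract $\tau A^\top(Ax^+-b)$ from both sides.
\end{proof}

The next lemma is the classical descent inequality, written so that it contains no norm.

\begin{lemma}\label{lem:mid}
Let $\tau\le1/L$. If $x^+$ minimizes $\Lag(\cdot,y)$ and $y^+=y-\tau(Ax^+-b)$, then
\begin{equation}\label{mid}
G_\mu(y^+)\le-\Lag\Big(x^+,\frac{y+y^+}{2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Put $\ell:=-\Lag(x^+,\cdot)$ and $r:=Ax^+-b$. The function $G_\mu-\ell$ is nonnegative and vanishes at $y$. Its gradient therefore vanishes at $y$, and has norm at most $Ls\tau\|r\|\le s\|r\|$ at $y-s\tau r$ for $s\ge0$. Integration over $0\le s\le1$ gives
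\[
G_\mu(y^+)\le\ell(y^+)+\frac\tau2\|r\|^2=\ell\Big(y^++\frac\tau2 r\Big),
\]
which is \eqref{mid}.
\end{proof}

\section{The Accelerated Algorithm and Its Complexity}\label{sec:ALB}
Algorithm \ref{alg:ALB} alternates LB steps with extrapolations. Its $x$ and $p$ components are those of \cite[Algorithm 4]{HMG}.

\begin{algorithm}[h]\caption{ALB Method with Multipliers}\label{alg:ALB}
\begin{algorithmic}[1]
\STATE Input: $\mu>0$, $\tau>0$, and $(x^0,p^0,y^0)=(\tilde x^0,\tilde p^0,\tilde y^0)=(0,0,\tau b)$.
\FOR{$k=0,1,\ldots$}
\STATE obtain $(x^{k+1},p^{k+1},y^{k+1})$ by applying \eqref{step} to $(\tilde x^k,\tilde p^k,\tilde y^k)$;
\STATE $(\tilde x^{k+1},\tilde p^{k+1},\tilde y^{k+1})=\alpha_k(x^{k+1},p^{k+1},y^{k+1})+(1-\alpha_k)(x^k,p^k,y^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first recover the equivalence theorem \cite[Theorem 3.1]{HMG}. It shows that our $y^k$ are the iterates of the accelerated dual scheme \cite[(3.2)]{HMG}, to which \eqref{HMG-bound} refers.

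\begin{theorem}\label{thm:equiv}
For any weights $\alpha_k$ and every $k\ge0$, the iterate $x^{k+1}$ minimizes $\Lag(\cdot,\tilde y^k)$.
\end{theorem}
\begin{proof}
The initial triple lies in $S$. Step 3 stays in $S$ by Lemma \ref{lem:S}, and Step 4 stays in $S$ because $S$ is affine. So Lemma \ref{lem:S} applies at every iteration.
\end{proof}

From now on the weights are those of \cite[Theorem 3.4]{HMG}, whose $\theta_k$ is our $1/t_k$:
\begin{equation}\label{weights}
t_k:=\frac{k+2}{2},\qquad \alpha_k:=1+\frac{t_k-1}{t_{k+1}}.
\end{equation}
They have a geometric meaning. Magnify the $k$th dual step, from $\tilde y^k$ to $y^{k+1}$, by the factor $t_k$ about the point $y^k$. Then the magnified steps join end to end. The proof follows the distance to $y^*$ along the resulting path.

\begin{theorem}\label{thm:main}
Let $(x^*,y^*)$ be primal-dual optimal for \eqref{reg}, and put $R:=\|y^0-y^*\|$. Run Algorithm \ref{alg:ALB} with the weights \eqref{weights} and $\tau\le1/L$. Then for all $k\ge1$,
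\begin{equation}\label{bounds}
G_\mu(y^k)-G_\mu(y^*)\le\frac{2R^2}{\tau(k+1)^2},
\qquad
\big|\Lag(x^{k+1},y^k)-\Lag(x^*,y^*)\big|\le\frac{2R^2}{\tau k(k+2)}.
\end{equation}
In particular, \eqref{HMG-bound} holds. If also $\tau\ge\beta/L$ with $0<\beta\le1$, then both errors are at most $\epsilon$ once $k\ge\lceil\sqrt{C/\epsilon}\,\rceil$, where $C:=2LR^2/\beta$.
\end{theorem}
\begin{proof}
Add a constant to $J$ so that $\Lag(x^*,y^*)=0$. Then $G_\mu\ge G_\mu(y^*)=0$ by \eqref{opt}. The affine function $\ell_k:=-\Lag(x^{k+1},\cdot)$ lies below $G_\mu$, and $y^{k+1}=\tilde y^k-\tau\nabla\ell_k$. By Theorem \ref{thm:equiv} and Lemma \ref{lem:mid}, the midpoint $\bar y^k:=(\tilde y^k+y^{k+1})/2$ satisfies $\ell_k(\bar y^k)\ge G_\mu(y^{k+1})$.

Define $z^k:=y^k+t_k(\tilde y^k-y^k)$. Step 4 says that $t_{k+1}(\tilde y^{k+1}-y^{k+1})=(t_k-1)(y^{k+1}-y^k)$, that is,
\[
z^{k+1}=y^k+t_k(y^{k+1}-y^k).
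\]
So $z^k-z^{k+1}=\tau t_k\nabla\ell_k$, and the midpoint of $z^k$ and $z^{k+1}$ is $t_k\bar y^k-(t_k-1)y^k$. Factoring a difference of squares gives
\begin{equation}\label{identity}
\begin{aligned}
\|z^k-y^*\|^2-\|z^{k+1}-y^*\|^2
&=2\tau t_k\big\langle\nabla\ell_k,\ t_k\bar y^k-(t_k-1)y^k-y^*\big\rangle\\
&=2\tau t_k\big[\,t_k\ell_k(\bar y^k)-(t_k-1)\ell_k(y^k)-\ell_k(y^*)\,\big],
\end{aligned}
\end{equation}
since the three coefficients sum to zero. Move the term in $\ell_k(y^k)$ to the left, and set $E_k:=\|z^k-y^*\|^2+2\tau t_k(t_k-1)\ell_k(y^k)$. We obtain
\begin{equation}\label{chain}
E_k\ \ge\ \|z^{k+1}-y^*\|^2+2\tau t_k^2\,G_\mu(y^{k+1})\ \ge\ E_{k+1}.
\end{equation}
The first inequality uses $\ell_k(\bar y^k)\ge G_\mu(y^{k+1})$ and $\ell_k(y^*)\le0$. The second uses $\ell_{k+1}\le G_\mu$, $G_\mu\ge0$ and $0\le t_{k+1}(t_{k+1}-1)=t_k^2-\frac14$.

Since $E_0=\|z^0-y^*\|^2=R^2$, it follows from \eqref{chain} that all the numbers
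\[
E_k,\qquad \|z^k-y^*\|^2,\qquad 2\tau t_k^2\,G_\mu(y^{k+1})\qquad(k\ge0)
\]
lie in $[0,R^2]$. For the third number, this is the first bound in \eqref{bounds}. The difference of the other two is $\frac\tau2k(k+2)\ell_k(y^k)$ and lies in $[-R^2,R^2]$, which is the second bound. Finally, both bounds are at most $C/k^2$ when $\tau\ge\beta/L$.
\end{proof}

\begin{remark}
The sequence $z^k$ and the middle term of \eqref{chain} go back to \cite{Nesterov}. The magnification is the familiar picture of similar triangles (see, e.g., \cite{AS}), and Tseng's proof \cite{Tseng} also uses the fact that a linearization is affine. What we add to these ideas is the use of the midpoint in \eqref{mid} and \eqref{identity}, and the interlacing terms $E_k$, which give the two-sided bound.
\end{remark}

\begin{remark}
The proof of \eqref{chain} needs only $t_0=1$, $t_k\ge1$ and $t_{k+1}(t_{k+1}-1)\le t_k^2$. For every such sequence, including that of \cite{Nesterov,BT}, it gives $G_\mu(y^{k+1})-G_\mu(y^*)\le R^2/(2\tau t_k^2)$.
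\end{remark}

\section{Extension to Convex Constraints}\label{sec:X}
Suppose that \eqref{reg} also requires $x\in X$, for a nonempty closed convex set $X$. In \cite[\S4]{HMG} only the dual form of ALB is extended to this case, because $p^k$ need no longer be a subgradient of $J$. Our proof never uses that property, so the Bregman form extends as well. We also show that, under the explicit condition $\tau\mu\|A\|^2\le1$, the proof needs no derivative of $G_\mu$.

\begin{theorem}\label{thm:X}
Restrict to $X$ the minimizations in \eqref{defs}, in \eqref{step} and in the definition of an optimal pair, and let $(x^*,y^*)$ be such a pair. If $\tau\le1/L$, or if $\tau\mu\|A\|^2\le1$, then Algorithm \ref{alg:ALB} with the weights \eqref{weights} satisfies \eqref{bounds}.
\end{theorem}
\begin{proof}
None of the preceding proofs depends on the set over which $w$ ranges, so the case $\tau\le1/L$ is already proved. The step length condition entered only through \eqref{mid}, which we now derive from $\tau\mu\|A\|^2\le1$.

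Let $x^+$ minimize $F:=\Lag(\cdot,y)$ over $X$. For $w\in X$ and $0<\lambda<1$, the convexity of $J$ gives
\[
0\le\frac{F(x^++\lambda(w-x^+))-F(x^+)}{\lambda}\le F(w)-F(x^+)-\frac{1-\lambda}{2\mu}\|w-x^+\|^2.
\]
Put $r:=Ax^+-b$ and $s:=Aw-b$. Letting $\lambda\to0$ and using $\tau\|s-r\|^2\le\frac1\mu\|w-x^+\|^2$, we get
\[
\Lag(w,y^+)=F(w)+\tau\langle r,s\rangle
\ge F(x^+)+\frac\tau2\|s-r\|^2+\tau\langle r,s\rangle
\ge F(x^+)+\frac\tau2\|r\|^2.
\]
The last expression is $\Lag(x^+,(y+y^+)/2)$. Minimizing over $w\in X$ gives \eqref{mid}.
\end{proof}

\section{A Numerical Example}\label{sec:example}
In \cite{HMG}, the statement about the Lagrangian is obtained from \eqref{HMG-bound} through the relation $G_\mu(y^k)=-\Lag(x^{k+1},y^k)$. This holds for LB. For ALB, $x^{k+1}$ minimizes the Lagrangian at $\tilde y^k$ rather than at $y^k$, and only the inequality $G_\mu(y^k)\ge-\Lag(x^{k+1},y^k)$ remains. That inequality limits how far the Lagrangian can fall below its optimal value, but not how far it can rise above it.

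Such a rise does occur. Take $m=n=1$, $J=0$, $A=b=\mu=1$ and $\tau=0.9$. Then $G_\mu(y)=y^2/2-y$, $L=1$ and $x^*=y^*=1$. The first three multipliers are $0.9$, $0.99$ and $0.999$, and $x^3=\tilde y^2=1.00125$. At $k=2$ we have, exactly,
\[
G_\mu(y^k)-G_\mu(y^*)=5\cdot10^{-7},\qquad
\Lag(x^{k+1},y^k)-\Lag(x^*,y^*)=2.03125\cdot10^{-6}.
\]
The Lagrangian exceeds its optimal value by more than four times the dual error. So the second bound in \eqref{bounds} is not a restatement of the first.

\section{Conclusions}\label{sec:end}
We have derived the complexity theorem of \cite{HMG} from an invariant affine set, the midpoint inequality \eqref{mid} and the identity \eqref{identity}. The proof covers the same algorithm and the same range of step lengths, with no loss in the constant. It gives $\epsilon$-optimality of the Lagrangian in absolute value, and it applies to the Bregman form of the method under convex constraints.

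\end{document}
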